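# Nearly Sharp Iteration Bounds for NE/SQP Methods on Bounded Complementarity Problems with P-Matrix Jacobians

Claude

*Autonomous unpublished manuscript*

## Abstract

NE/SQP solves a bounded nonlinear complementarity problem through a sequence of convex quadratic programs. We bound the length of this sequence when the Jacobian is Lipschitz continuous and is everywhere a P-matrix, with condition number $\kappa$. In $n$ variables, all but $O(\kappa^4(n\log\kappa+\omega))$ iterations are full steps that reduce the residual quadratically, where $\omega$ measures the nonlinearity. The bound does not depend on how close the solution is to being degenerate. A regularization safeguard replaces $\kappa^4$ by $\kappa^2$. The safeguarded method solves affine problems exactly in $O(n\kappa^2\log\kappa)$ iterations, whatever the constant term, the bounds and the starting point.

This is optimal for the method up to logarithmic factors. For large $\kappa$ and $n\ge4\log_2\kappa$, there are affine problems on which every choice of regularization parameters and of step lengths in $[0,1]$ needs $\Omega(n\kappa^2/\log^5\kappa)$ iterations. With no bound on $\kappa$, NE/SQP can need $2^{n/2-8}$ iterations even for a symmetric positive definite matrix.

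**Key Words:** Nonlinear complementarity problem, sequential quadratic programming, P-matrix, iteration complexity.

## 1 Introduction

The NE/SQP method of Pang and Gabriel [17] is a Gauss–Newton method for the minimum map whose iterates remain feasible. Pang and Qi [18] adapted it to variables with upper bounds, and Gabriel [7] studied the Q-quadratic convergence of that version near a regular solution.

These results do not say how many quadratic programs must be solved. Their global part is a statement about limit points. Their local part applies once the method has selected a smooth piece of the minimum map that is active at the solution. The neighborhood in which this is guaranteed shrinks to a point as the problem approaches degeneracy, even if its conditioning stays fixed.

In this paper we count the iterations. We assume that the Jacobian is Lipschitz continuous and is a P-matrix throughout the box. The condition number $\kappa$ and the nonlinearity $\omega$ are defined in Section 2, where we also change one convention of [7] concerning zero rows. There are three results.

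1. *An upper bound that is uniform in the degeneracy* (Theorem 4.9). All but $O(\kappa^p(n\log\kappa+\omega))$ iterations reduce the residual quadratically. Here $p=4$ for the line search method, and $p=2$ for a safeguarded method. Affine problems are solved exactly in $O(n\kappa^p\log\kappa)$ iterations.

2. *A lower bound that matches the safeguarded method up to logarithms* (Theorem 5.13). For large $\kappa$ and $n\ge4\log_2\kappa$, a single affine problem forces $\Omega(n\kappa^2/\log^5\kappa)$ iterations. This holds for all tie-breaking rules, all Levenberg–Marquardt parameters and all step lengths in $[0,1]$.

3. *An exponential lower bound for convex problems* (Theorem 5.14). There are strictly convex quadratic programs on a box for which NE/SQP needs $2^{n/2-8}$ iterations. The same holds for every feasible variant that keeps the merit function and its model no larger than the initial merit value. This includes descent methods with inexact subproblems or trust regions, in the spirit of [9, 10].

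We know of no earlier bound of either kind for NE/SQP. The closest lower bounds concern the Newton-min method, whose subproblems are unconstrained. It can cycle on P-matrices [1], and its globalization by Harker and Pang can need $n$ iterations [3]. Exponential examples are classical for pivoting methods [16, 5], which change one index at a time. An NE/SQP iteration may change all indices at once, so those examples do not apply directly.

On the positive side, Fischer and Kanzow [6] proved finite termination of a Newton-min type method. Interior point methods have bounds in terms of the handicap of the matrix and the required accuracy [12, 13], and we do not claim to improve on them. Bounds independent of the constant term are known for policy and strategy iteration with a fixed discount factor [21, 11].

Our counting argument adapts the idea of [21, 11], which goes back to Tardos [19], that linear convergence and proximity settle one variable after another. The safeguard is a majorization step of the kind used for smooth least squares in [14]. The lower bounds use repeated folding of an interval, a device familiar from the theory of neural networks [20].

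## 2 The Bounded Nonlinear Complementarity Problem

Let $a\in R^n$ be positive, let $X=[0,a]$, and let $f:X\to R^n$ be continuously differentiable. Norms are Euclidean, and $\Pi_X$ is the projection onto $X$. The problem is to find a zero in $X$ of

$$R(x)=x-\Pi_X(x-f(x)).$$

The component $R_i(x)$ is the median of $x_i$, $f_i(x)$ and $x_i-a_i$. For $x\in X$,

$$|R_i(x)|=\min(x_i,f_i(x)_+)+\min(a_i-x_i,f_i(x)_-), \tag{1}$$

which is the minimum sum map of [18, 7]. We put $r(x)=\|R(x)\|$ and $\theta(x)=\frac12r(x)^2$.

**Definition 2.1** *A* pattern *$\pi$ labels each index as* lower, free *or* upper. *The map $R^\pi$ has $i$th component $x_i$, $f_i(x)$ or $x_i-a_i$, respectively. The pattern is* admissible *at $x$ if $R^\pi(x)=R(x)$.*

The three labels are admissible when $x_i-f_i(x)$ lies in $(-\infty,0]$, $[0,a_i]$ and $[a_i,\infty)$, respectively. Given $x\in X$ and an admissible $\pi$, let $J=\nabla R^\pi(x)$ and

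$$\phi(x,d)=\tfrac12\|R(x)+Jd\|^2,\qquad z(x,d)=\tfrac12\|Jd\|^2 .$$

For $\nu\ge0$, the direction $d(\nu)$ is the solution of

$$\text{minimize}_d\quad \phi(x,d)+\tfrac\nu2\|d\|^2\qquad\text{subject to}\quad x+d\in X. \tag{2}$$

The NE/SQP direction is $d(0)$.

**Remark:** In [7], row $i$ of the model is replaced by zero when $f_i(x)=0$. We keep an admissible row, since a zero row makes $J$ singular and can leave the direction undetermined. Otherwise (2) with $\nu=0$ is the subproblem of [7].

Throughout, **we assume that $\nabla f(x)$ is a P-matrix for every $x\in X$ and that $\nabla f$ is Lipschitz continuous on $X$ with constant $\gamma\ge0$.** A matrix $M$ is a P-matrix if and only if $I-D+DM$ is nonsingular for every diagonal $D$ with entries in $[0,1]$; see [8, 2]. Hence the following are finite:

$$L=1+\max_{x\in X}\|\nabla f(x)\|,\qquad \beta=\max_{x\in X,\;D}\|(I-D+D\nabla f(x))^{-1}\|,\qquad \kappa=L\beta .$$

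For affine $f$, the number $\beta$ is the error bound constant of Chen and Xiang [2], and $\kappa$ depends only on the matrix. Taking $D=0$ and $D=I$ shows that $\beta\ge1$ and $\kappa\ge2$. For a starting point $x^0$ we also set

$$\Gamma=\gamma\kappa\beta^2,\qquad \omega=\gamma\, r(x^0)/L^2 .$$

Both vanish for affine problems, where we take $\gamma=0$.

The maps $R$ and $R^\pi$ are Lipschitz with constant $L$. Also $\|J\|\le L$ and $\|J^{-1}\|\le\beta$, so (2) has a unique solution.

The problem has a solution $x^*$ by Brouwer's theorem. By [15], a map with P-matrix Jacobians on a rectangle satisfies $\max_i(x_i-y_i)(f_i(x)-f_i(y))>0$ for $x\ne y$. For two solutions all these products are nonpositive, so $x^*$ is unique.

## 3 Analysis of the Subproblem

In this section $x\in X$, the pattern $\pi$ is admissible at $x$, and we abbreviate $R=R(x)$ and $r=r(x)$. The first lemma is a quantitative form of the s-regularity condition in [17, 18].

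**Lemma 3.2** *For each $s\in(0,1]$ there is a $d$ with $x+d\in X$,*

$$\|d\|\le\beta sr,\qquad R^TJd\le-sr^2+2L\|d\|^2 . \tag{3}$$

*Consequently, the optimal value of (2) is at most*

$$\Big(1-\frac1{(5L^2+\nu)\beta^2}\Big)\theta(x). \tag{4}$$

**Proof.** Let $Q$ be the rectangle with opposite corners $0$ and $-R$. Since $x$ and $x-R$ belong to $X$, we have $x+Q\subseteq X$. By Brouwer's theorem there is a $d$ with

$$d=\Pi_Q(d-Jd-sR).$$

Because $0\in Q$, the projection multiplies each coordinate of its argument by a number in $[0,1]$. Thus $(I-D+DJ)d=-sDR$ for some diagonal $D$ with entries in $[0,1]$. The matrix on the left has the form $I-D'+D'\nabla f(x)$, with $D'$ of the same kind. This gives the first inequality in (3).

If $d_i\ne-R_i$, then $d_i$ can be moved within $Q$ in the direction $-R_i$, so the projection equation gives $R_i(Jd+sR)_i\le0$. If $d_i=-R_i$, this product equals $-d_i(Jd)_i+sd_i^2$. Summing over $i$ yields $R^TJd+sr^2\le(L+1)\|d\|^2$, and (3) follows.

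By (3), the objective of (2) at $d$ is at most

$$\theta(x)-sr^2+\tfrac12(5L^2+\nu)\beta^2s^2r^2 .$$

The choice $s=1/((5L^2+\nu)\beta^2)$ gives (4). $\square$

The lemma remains true if $L$ and $\beta$ are replaced by upper bounds. Next we compare the merit function with its model.

**Lemma 3.3** *Let $\Lambda(x)=5L^2+\gamma r$. If $x+d\in X$ and $\phi(x,d)\le\theta(x)$, then*

$$\theta(x+d)\le\phi(x,d)+\tfrac12\Lambda(x)\|d\|^2 .$$

**Proof.** Put $y=x+d$. By (1), $|R_i(y)|\le|f_i(y)|$ for every $i$.

Suppose that $i$ is lower, so that $f_i(x)\ge0$. If $f_i(y)\ge0$, then $|R_i(y)|\le y_i$. Otherwise $|R_i(y)|\le|f_i(y)-f_i(x)|$. Upper indices are symmetric. Hence

$$\|R(y)\|^2\le\|R^\pi(y)\|^2+L^2\|d\|^2 .$$

Now $R^\pi(y)=R+Jd+E$, where $\|E\|\le\min(\frac\gamma2\|d\|^2,\,2L\|d\|)$ and $\|R+Jd\|\le r$. Therefore $\|R^\pi(y)\|^2\le2\phi(x,d)+(\gamma r+4L^2)\|d\|^2$. $\square$

**Lemma 3.4** *For all $x\in X$, $\|x-x^*\|\le\beta r(x)$.*

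**Proof.** Fix $\beta'>\beta$, and let $y$ minimize $r(y)+\|y-x\|/\beta'$ over $X$. Suppose that $r(y)>0$. For small $s$, Lemmas 3.2 and 3.3 at $y$ give a feasible $d$ with

$$\|d\|\le\beta s\,r(y),\qquad r(y+d)\le(1-s)r(y)+O(s^2).$$

This contradicts the choice of $y$. So $y=x^*$, and comparison with $x$ gives $\|x^*-x\|\le\beta'r(x)$. Let $\beta'\downarrow\beta$. $\square$

The usual local analysis assumes that $R^\pi(x^*)=0$. We instead keep track of the size of this vector.

**Lemma 3.5** *Let $h=\|R^\pi(x^*)\|$. Then*

$$h\le2\kappa r,\qquad r(x+d(0))\le\kappa h+\tfrac12\Gamma r^2 .$$

**Proof.** Put $d^*=x^*-x$. By Lemma 3.4, $h\le r+L\|d^*\|\le2\kappa r$.

The vector $d^*$ is feasible for (2), so the optimality of $d(0)$ gives

$$\phi(x,d^*)\ge\phi(x,d(0))+\tfrac12\|J(d^*-d(0))\|^2. \tag{5}$$

It follows that

$$\|x+d(0)-x^*\|\le\beta\|R+Jd^*\|\le\beta\big(h+\tfrac12\gamma\beta^2r^2\big).$$

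Multiplication by the Lipschitz constant $L$ of $R$ completes the proof. $\square$

## 4 The NE/SQP Methods and Their Iteration Bounds

We write $r_k=r(x^k)$, and $d^k(\nu)$ for the solution of (2) at $x^k$. The first method is that of [18, 7], with the convention of Section 2.

**Algorithm 4.6** NE/SQP with line search

**Step 0.** (Initialization) Choose $\rho,\sigma\in(0,1)$ and $x^0\in X$. Set $k=0$.

**Step 1.** (Direction generation) Stop if $r_k=0$. Otherwise choose any admissible pattern at $x^k$ and compute $d^k=d^k(0)$.

**Step 2.** (Step length determination) Let $\tau_k$ be the largest $\tau\in\{1,\rho,\rho^2,\dots\}$ with

$$\theta(x^k+\tau d^k)\le\theta(x^k)-\sigma\tau z(x^k,d^k). \tag{6}$$

Set $x^{k+1}=x^k+\tau_kd^k$, increase $k$ by one, and return to Step 1.

The second method solves at most two subproblems per iteration. It uses $L$ and $\gamma$, but not $\beta$.

**Algorithm 4.7** Safeguarded NE/SQP

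Proceed as in Algorithm 4.6, with Step 2 replaced by the following.

**Step 2′.** (Safeguard) If $r(x^k+d^k)\le r_k/2$, set $x^{k+1}=x^k+d^k$. Otherwise set $x^{k+1}=x^k+d^k(\Lambda(x^k))$. Increase $k$ by one, and return to Step 1.

Let $p=4$ for Algorithm 4.6 and $p=2$ for Algorithm 4.7. In this section, $c$ and $C$ denote positive constants that depend only on $\rho$ and $\sigma$. They are absolute for Algorithm 4.7.

**Lemma 4.8** *Both algorithms are well defined, and*

$$\theta(x^{k+1})\le\Big(1-\frac{c}{\kappa^p(1+\gamma r_k/L^2)}\Big)\theta(x^k).$$

*In particular, for each $s>0$, at most $C\kappa^p(1+\gamma s/L^2)$ iterations have $r_k\in(s,2s]$.*

**Proof.** For Algorithm 4.7, either $\theta$ is divided by at least four, or Lemma 3.3 and (4) apply with $\nu=\Lambda(x^k)$. Both cases give the estimate.

For Algorithm 4.6, put

$$\Delta=\theta(x^k)-\phi(x^k,d^k),\qquad z=z(x^k,d^k),\qquad N=\Lambda(x^k)\beta^2 .$$

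Inequality (5), with $0$ in place of $d^*$, gives $z\le\Delta$. By (4), $\Delta\ge\theta(x^k)/(5\kappa^2)$. We also have $\|d^k\|^2\le2\beta^2z$. The convexity of $\phi$ and Lemma 3.3 therefore give

$$\theta(x^k+\tau d^k)\le\theta(x^k)-\tau\Delta+N\tau^2z,\qquad0\le\tau\le1. \tag{7}$$

Thus (6) holds whenever $\tau\le(1-\sigma)/N$, and so $\tau_k\ge\rho(1-\sigma)/N$.

If $N\tau_kz\le\Delta/2$, then (7) shows that $\theta$ decreases by at least $\tau_k\Delta/2$. Otherwise (6) shows that it decreases by at least $\sigma\Delta/(2N)$. In both cases the decrease is at least $c\Delta/N$. Since $N\le5\kappa^2(1+\gamma r_k/L^2)$, the estimate follows.

The last assertion holds because $r_k$ leaves $(s,2s]$ once $\theta$ has been divided by four. $\square$

We call iteration $k$ *quadratic* if

$$x^{k+1}=x^k+d^k(0),\qquad \Gamma r_k\le\tfrac12,\qquad r_{k+1}\le\Gamma r_k^2 .$$

**Theorem 4.9** *Under the assumptions of Section 2, for any $x^0\in X$ and any choice of admissible patterns, at most*

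$$C\kappa^p\,(n\log\kappa+\omega)$$

*iterations of Algorithm 4.6 ($p=4$) or Algorithm 4.7 ($p=2$) fail to be quadratic.*

**Proof.** Let $c_0=\min(\frac12,\sqrt{1-\sigma})$ for Algorithm 4.6 and $c_0=\frac12$ for Algorithm 4.7. The full step is accepted whenever $r(x^k+d^k)\le c_0r_k$. For Algorithm 4.6 this follows from $z\le\Delta\le\theta(x^k)$.

We first count the iterations with $\Gamma r_k>c_0$. Sum the bound of Lemma 4.8 over the dyadic intervals between $c_0/\Gamma$ and $r_0$. Since $\Gamma r_0=\kappa^3\omega$, the sum is at most $C\kappa^p(\log\kappa+\omega)$.

Let $\mathcal K$ be the set of nonquadratic iterations with $\Gamma r_k\le c_0$, and let $h_k$ be the number $h$ of Lemma 3.5 at iteration $k$. For $k\in\mathcal K$ we must have $\kappa h_k>\frac12\Gamma r_k^2$. Otherwise Lemma 3.5 would give $r(x^k+d^k)\le\Gamma r_k^2\le c_0r_k$, and the iteration would be quadratic. Hence $r(x^k+d^k)\le2\kappa h_k$.

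If $2\kappa h_k\le c_0r_k$, the full step is accepted. If not, then $r_{k+1}\le r_k<2\kappa h_k/c_0$. In either case,

$$r_{k+1}\le2\kappa h_k/c_0,\qquad k\in\mathcal K. \tag{8}$$

Now list, with multiplicity, the positive numbers among

$$x_i^*,\qquad|f_i(x^*)|,\qquad a_i-x_i^*\qquad(i=1,\dots,n).$$

At least one of the three is zero for each $i$, so the list $\mathcal M$ has at most $2n$ members. Let $\mathcal M_k$ consist of the members $\mu\le2\kappa r_k$. The absolute values of the nonzero components of $R^\pi(x^*)$ are members of $\mathcal M$, and Lemma 3.5 places them in $\mathcal M_k$. Hence

$$h_k^2\le\sum_{\mu\in\mathcal M_k}\mu^2. \tag{9}$$

Since $r_k$ decreases, there are at most $2n+1$ different lists $\mathcal M_k$. For each of them, discard from $\mathcal K$ the first iteration at which it occurs. Every remaining $k$ has a predecessor $k'\in\mathcal K$ with $\mathcal M_{k'}=\mathcal M_k$. Applying (8) and (9) to $k'$, we obtain

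$$r_k^2\le r_{k'+1}^2\le(2\kappa/c_0)^2\sum_{\mu\in\mathcal M_k}\mu^2 .$$

Consequently, if $r_k\in(2^j,2^{j+1}]$, the integer $j$ satisfies

$$1\le\sum_{\mu\in\mathcal M,\ \mu\le\kappa2^{j+2}}\min\big\{1,\,(2\kappa\mu/c_0)^24^{-j}\big\}. \tag{10}$$

Sum the right side of (10) over all integers $j$. A fixed $\mu$ contributes only when $2^j\ge\mu/(4\kappa)$. Its terms equal one while $2^j\le2\kappa\mu/c_0$, and they decrease geometrically afterwards. Its total contribution is thus at most $C\log\kappa$, whatever the size of $\mu$. It follows that at most $Cn\log\kappa$ integers $j$ satisfy (10).

For $k\in\mathcal K$ we have $\gamma r_k/L^2=\Gamma r_k/\kappa^3\le1$. By Lemma 4.8, each of the corresponding dyadic intervals contains $r_k$ for at most $C\kappa^p$ such iterations. Therefore $|\mathcal K|\le2n+1+Cn\kappa^p\log\kappa$. $\square$

**Corollary 4.10** *Under the same assumptions, the following hold.*

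*(a) If $\gamma>0$ and $0<\varepsilon\le\frac14$, then $r_k\le\varepsilon/\Gamma$ is reached within*

$$C\kappa^p(n\log\kappa+\omega)+\lceil\log_2\log_2(1/\varepsilon)\rceil$$

*iterations.*

*(b) If $f(x)=Mx+q$, the exact solution is reached within $Cn\kappa^p\log\kappa$ iterations, for all $q$, $a$ and $x^0$.*

**Proof.** The residual never increases. After $j\ge1$ quadratic iterations, $\Gamma r_k\le2^{-2^j}$, which gives (a). When $\Gamma=0$, a quadratic iteration ends at the solution, which gives (b). $\square$

**Remark:** The bound for Algorithm 4.7 also holds without quadratic programs. Replace the trial point by $\Pi_X(x-J^{-1}R)$ and the safeguard point by $\Pi_X(x-J^TR/(\Lambda+L^2))$. Lemma 3.5 persists because projection does not increase the distance to $x^*$. The new safeguard step minimizes $\theta+R^TJd+\frac12(\Lambda+L^2)\|d\|^2$ over the feasible $d$. This function lies between the objectives of (2) for $\nu=\Lambda$ and $\nu=\Lambda+L^2$, so Lemma 4.8 persists too. Given $L$, an affine problem is therefore solved exactly in $O(n^4\kappa^2\log\kappa)$ arithmetic operations and comparisons.

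## 5 Worst-Case Problems

The bounds in (2) prevent a free variable from becoming negative, but the model ignores $f_i$ at a lower index. We pair each variable with a mirror image, so that every change of pattern is obstructed by a bound. A chain of $m$ such pairs then confines one further variable to an interval of length about $2^{-m}$ in each subproblem.

### 5.1 A Folding System

Fix $m\ge1$, and put $\delta=2^{-m}$ and $\eta=\delta^2/(6m)$. The system has a *driver* $t\in[0,1]$ and *fold variables* $y_j^+,y_j^-\in[0,3^j]$ for $j=1,\dots,m$. Write $w=(t,y)$, and let $W$ denote this box. Define

$$u_0=t,\qquad u_j=y_j^++y_j^-,\qquad v_j=u_{j-1}-2^{-j},\qquad G_j^\pm(w)=y_j^\pm\mp v_j-\eta .$$

On $W$ we have $|v_j|\le2\cdot3^{j-1}$, so $y_j^\pm-G_j^\pm=\pm v_j+\eta<3^j$. An upper label is therefore never admissible for these rows, and their residual is $\min(y,G(w))$. For given $t$, this residual vanishes exactly when $y_j^\pm=(\pm v_j+\eta)_+$ for all $j$. We call these the *exact values* of the fold variables.

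A pattern on the fold variables is *proper* if it has no upper label and at least one free label in each pair. Every admissible pattern is proper, because $v_j+\eta$ and $-v_j+\eta$ cannot both be nonpositive. Let $G^\pi(w)$ have component $y_j^\pm$ at a lower index and $G_j^\pm(w)$ at a free index.

**Lemma 5.11** *For each proper $\pi$ there is a number $t_\pi$ such that*

$$|t-t_\pi|\le2\delta+6\sqrt m\,\|G^\pi(w)\|\qquad\text{for all }w\in W.$$

*In particular, if $\|G^\pi\|\le2\delta/\sqrt m$ at two points of $W$, their drivers differ by at most $28\delta$.*

**Proof.** For each $j$, choose a sign $e_j$ whose variable is free. Let $b_j$ be the corresponding component of $G^\pi(w)$, and let $b_j'$ be the other component in the pair.

If the other variable is lower, then $u_j-e_jv_j=\eta+b_j+b_j'$. If it is free, then $u_j=2\eta+b_j+b_j'$, and $y_j^\pm\ge0$ gives $|v_j|\le\eta+|b_j|+|b_j'|$. In both cases,

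$$|u_j-e_jv_j|\le E_j:=3\eta+2(|b_j|+|b_j'|). \tag{11}$$

Put $E=\sum_jE_j$, so that $E\le3m\eta+2\sqrt{2m}\,\|G^\pi(w)\|$. We have $u_0\in[0,1]$ and

$$0\le u_j\le|u_{j-1}-2^{-j}|+E_j .$$

Induction gives $u_j\le2^{-j}+E_1+\dots+E_j$, and hence $u_m\le\delta+E$.

By (11), $u_{j-1}$ differs from $2^{-j}+e_ju_j$ by at most $E_j$. With $t_\pi=\sum_je_1\cdots e_{j-1}2^{-j}$, repeated substitution gives

$$|t-t_\pi|\le u_m+E\le\delta+2E .$$

Since $6m\eta=\delta^2\le\delta$, the result follows. $\square$

The next lemma shows that the model almost majorizes the true residual.

**Lemma 5.12** *For proper $\pi$ and $w\in W$,*

$$\|\min(y,G(w))\|\le\|G^\pi(w)\|+\delta^2/\sqrt m .$$

**Proof.** Replacing $\eta$ by zero changes each of the two norms by at most $\sqrt{2m}\,\eta$, and $2\sqrt{2m}\,\eta\le\delta^2/\sqrt m$. It therefore suffices to compare the two vectors pair by pair for $\eta=0$. We drop the index $j$.

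If both variables are free, use $|\min(y^\pm,G^\pm)|\le|G^\pm|$. Otherwise suppose, by symmetry, that $y^+$ is free and $y^-$ is lower. For $v\ge0$ the two pairs of components coincide. For $v<0$ the required inequality is

$$(y^+)^2+(y^--|v|)^2\le(y^++|v|)^2+(y^-)^2,$$

which holds because $y^\pm\ge0$. $\square$

We also need the conditioning of these rows. Let $D$ be diagonal with entries in $[0,1]$. In a linear system with matrix $I-D+DM$ and right side $b$, the fold rows read

$$y_j^\pm=b_j^\pm\pm D_j^\pm u_{j-1}.$$

Adding the two rows of a pair and using $|D_j^+-D_j^-|\le1$, we get $|u_j|\le|t|+\sqrt{2m}\,\|b\|$. Here only the part of $b$ in these rows is involved. Hence

$$\|y\|\le3m\|b\|+\sqrt{2m}\,|t|. \tag{12}$$

The absolute row and column sums of the fold matrix are at most 3. Thus, with $t$ held fixed, the fold system is a problem of the kind in Section 2, with $L\le4$ and $\beta\le3m$.

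### 5.2 Results

By a *regularized NE/SQP sequence* we mean any sequence of the form

$$x^{k+1}=x^k+\tau_kd^k(\nu_k),\qquad\tau_k\in[0,1],\quad\nu_k\ge0,$$

with arbitrary admissible patterns. The choices may use full knowledge of the problem, and $\theta$ need not decrease. Both algorithms of Section 4 generate such sequences.

**Theorem 5.13** *There is an absolute constant $c>0$ with the following property. For every $K\ge2^{15}$ and $n\ge4\log_2K$, there are an affine problem in $n$ variables with $\kappa\le K$ and a point $x^0\in X$ such that every regularized NE/SQP sequence from $x^0$ needs at least*

$$c\,nK^2/\log^5K$$

*iterations to reach the solution. The matrix is lower triangular with positive diagonal.*

**Proof.** *Construction.* Let $\lambda$ be the power of two with

$$2^{-17}\delta/m^3<\lambda^2\le2^{-15}\delta/m^3 . \tag{13}$$

We use $B$ blocks with scales $s_b=4^{1-b}$. Block $b$ consists of a *gate* $g_b\in[0,s_b]$ and a scaled folding system $w_b=(t_b,y_b)\in s_bW$. Its fold rows are $s_bG(w_b/s_b)$. The rows of its gate and its driver are, respectively,

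$$\lambda\big(g_b-t_{b-1}+\tfrac38s_{b-1}\big),\qquad\lambda\big(t_b-\tfrac14s_b-\tfrac12g_b\big),$$

where $s_0=4$ and $t_0=3$ are constants. By successive substitution, the solution has $g_b=s_b$ and $t_b=\frac34s_b$. We start from $g_b=0$ and $t_b=\frac14s_b$, with all fold variables at their exact values.

*Conditioning.* The matrix $M$ is lower triangular with positive diagonal. Its absolute row and column sums are at most 3, so $L\le4$.

Consider a system $(I-D+DM)\xi=b$, and order its gate and driver components as $\xi_1,\xi_2,\dots$. They satisfy

$$|\xi_i|\le|b_i|/\lambda+\alpha_i|\xi_{i-1}|,$$

where $\xi_0=0$ and $\alpha_i$ is alternately $1$ and $\frac12$. The norms of the powers of this weighted shift sum to at most 4. These components therefore have norm at most $4\|b\|/\lambda$. Applying (12) in each block gives

$$\beta\le3m+4(1+\sqrt{2m})/\lambda\le13\sqrt m/\lambda .$$

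With (13), this yields

$$\kappa^2\le2^{29}m^42^m . \tag{14}$$

*The blocks are solved in order.* Let $k_b$ be the first $k$ for which $|t_b^k-\frac14s_b|\ge\frac18s_b$, and put $k_0=0$. If some $k_b$ does not exist, the solution is never reached and there is nothing to prove.

We claim that all blocks after $b$ keep their starting values through the iterate $x^{k_b}$. Suppose that they have these values at $x^k$, where $k<k_b$. Then $g_{b+1}=0$ and its row is positive, so this index is lower. Problem (2) now separates into a problem for the blocks up to $b$ and a problem for the later blocks. The residual of the later blocks is zero, so their part of the direction is zero. This proves the claim.

In particular, $k_b>k_{b-1}$, and block $b$ still has its starting values at $x^{k_{b-1}}$.

*Each block takes many iterations.* Fix $b$, divide its variables and rows by $s_b$, and drop the block index. Consider the iterations with $k_{b-1}\le k<k_b$ and $k-k_{b-1}\le2^m$. For these we have $t^k\in(\frac18,\frac38)$, and the driver row has absolute value at most $\lambda<\frac18$. The driver is therefore free.

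Let $h_k=\|\min(y^k,G(w^k))\|$. We show by induction that

$$h_k\le\bar h_k:=\big(\delta+(k-k_{b-1})\delta^2\big)/\sqrt m . \tag{15}$$

Initially $h_k=0$. Assume (15), let $\pi$ be the pattern chosen at $x^k$, and put $\nu=\nu_k$. Let $g'$ and $w'=(t',y')$ be the components of $x^k+d^k(\nu)$ in this block. Set

$$h'=\|G^\pi(w')\|,\qquad T=|t'-t^k| .$$

The next gate, if there is one, is lower, so its model row does not involve $t$. Holding all other variables at their optimal values, we see that $w'$ minimizes

$$\tfrac12\|G^\pi(w)\|^2+\tfrac12\lambda^2\big(t-\tfrac14-\tfrac12g'\big)^2+\tfrac\nu2\|w-w^k\|^2$$

over $W$. The middle term is Lipschitz in $t\in[0,1]$ with constant $\lambda^2$. Compare $w'$ with the point supplied by Lemma 3.2 for the fold system with $t=t^k$ held fixed. This gives

$$h'^2+\nu T^2\le(1-\alpha)h_k^2+2\lambda^2T,\qquad\alpha=\frac1{9m^2(80+\nu)} .$$

Suppose that $h'>\bar h_k$. Then $h_k<h'$, so

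$$\alpha h'^2+\nu T^2\le2\lambda^2T .$$

In particular, $T>0$ and $\nu T\le2\lambda^2$. Since $h'>\delta/\sqrt m$, Lemma 5.11 gives

$$T\le4\delta+12\sqrt m\,h'\le16\sqrt m\,h',$$

and (13) gives $\lambda^2\le2^{-15}m^{-5/2}h'$. Combining these inequalities,

$$h'^2\le18m^2\lambda^2(80T+\nu T)\le9m^2\big(2560\sqrt m\,\lambda^2h'+4\lambda^4\big)\le\big(23040\cdot2^{-15}+36\cdot2^{-30}\big)h'^2 .$$

The last factor is less than one, a contradiction. Thus $h'\le\bar h_k$.

By convexity, $\|G^\pi(w^{k+1})\|\le\bar h_k$ for every $\tau_k\in[0,1]$. Lemma 5.12 now gives $h_{k+1}\le\bar h_{k+1}$, which completes the induction.

Since $\bar h_k\le2\delta/\sqrt m$ in the range considered, Lemma 5.11 also gives $|t^{k+1}-t^k|\le28\delta$. The driver must move by $\frac18$, so

$$k_b-k_{b-1}\ge2^m/224 .$$

The solution is therefore not reached in fewer than $B2^m/224$ iterations.

*Choice of parameters.* Let $m$ be the largest integer with $2^{29}m^42^m\le K^2$. Then

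$$m\ge1,\qquad2m+2\le4\log_2K\le n,\qquad2^m\ge cK^2/\log^4K .$$

Take $B=\lfloor n/(2m+2)\rfloor$, which is at least $cn/\log K$. Fill any remaining coordinates with independent rows $f_i(x)=x_i$ on $[0,1]$, started at zero. By (14), $\kappa\le K$, and the theorem follows. $\square$

Our last result assumes much less about the method, and the matrix is symmetric.

**Theorem 5.14** *For each $n\ge3$ there are a problem $f(x)=Mx+q$ with $M$ symmetric positive definite and a point $x^0\in X$, all entries being rational with $O(n^2)$ bits, such that the following holds. Let $\{x^k\}\subset X$ be any sequence from $x^0$ that satisfies, for all $k$ and some admissible patterns,*

$$\theta(x^k)\le\theta(x^0),\qquad\phi(x^k,x^{k+1}-x^k)\le\theta(x^0). \tag{16}$$

*Then $x^k$ is not the solution for any $k<2^{n/2-8}$. This applies in particular to Algorithms 4.6 and 4.7.*

**Proof.** Take $m=\lfloor(n-1)/2\rfloor$. An independent variable can be added as above, so we assume that $n=2m+1$. On $W$, consider the affine map

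$$\hat G(w)=\big(t-\tfrac34,\ G(w)\big).$$

Its matrix $A$ is unit lower triangular. Each column has at most two nonzero entries below the diagonal, and these equal $\pm1$. All components of $\hat G$ are bounded on $W$ by $2\cdot3^m$.

Put $\lambda=\delta/m$ and $\chi=\eta/(8\cdot3^m)$. Define diagonal matrices $V$ and $S$ by

$$V_i=\chi^{i-n}\ge1,\qquad S_1=\lambda/V_1,\qquad S_i=1/V_i\quad(i>1).$$

The problem is

$$X=S^{-1}W,\qquad f(x)=SA^TV\hat G(Sx).$$

Its matrix $SA^TVAS$ is symmetric positive definite. Write $w=Sx$. Since $V_l/V_i\le\chi$ for $l>i$, we have

$$|f_1(x)/\lambda-\hat G_1(w)|\le\eta/2,\qquad|f_i(x)-\hat G_i(w)|\le\eta/2\quad(i>1). \tag{17}$$

Every admissible pattern is proper on the fold variables. Indeed, $x_i=V_iw_i$ with $V_i\ge1$ for $i>1$. By (17), a lower label at $y_j^\pm$ requires $\pm v_j+\eta\le\eta/2$, which cannot hold for both signs. An upper label requires $3^j\le|v_j|+\frac32\eta$, which is false. The same facts show that

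$$\|G^\pi(Sx)\|\le\|R^\pi(x)\|+\sqrt{2m}\,\eta/2\qquad\text{for all }x\in X. \tag{18}$$

Let $Sx^0$ have $t=\frac14$ and exact fold values. By (1) and (17), $r(x^0)\le\lambda+\sqrt{2m}\,\eta/2$.

Let $\pi$ be the pattern used at $x^k$. Since $f$ is affine, (16) says that $\|R^\pi\|\le r(x^0)$ at both $x^k$ and $x^{k+1}$. By (18), at both points

$$\|G^\pi\|\le\lambda+\sqrt{2m}\,\eta\le2\delta/\sqrt m .$$

Lemma 5.11 gives $|t^{k+1}-t^k|\le28\delta$.

If $t\le\frac12$, then $f_1(x)<0$ and $x_1<a_1$, so $x$ is not the solution. At least $2^m/112\ge2^{n/2-8}$ iterations are therefore needed. The bound on the size of the data is clear from the construction.

Finally, both algorithms decrease $\theta$, and their steps satisfy $\phi(x^k,x^{k+1}-x^k)\le\theta(x^k)$. Hence they satisfy (16). $\square$

## 6 Conclusions

For bounded complementarity problems with Lipschitz continuous P-matrix Jacobians, near-degeneracy can delay the quadratic convergence of NE/SQP only by a number of iterations controlled by the dimension, the condition number and the nonlinearity. On affine problems, for large $\kappa$ and $n\ge4\log_2\kappa$, the best worst-case count attainable by regularized NE/SQP methods is $n\kappa^2$ up to powers of $\log\kappa$. A simple safeguard attains it. Without a bound on $\kappa$, the methods are exponential even for strictly convex quadratic programs.

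For the line search method itself, our bounds leave the exponent of $\kappa$ between 2 and 4. The lower bounds concern methods based on the bound-constrained model (2). They do not cover the unconstrained Newton-min iteration, and they do not assert that the problems are hard for other algorithms.
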